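# Over-relaxation thresholds for gradient-projection methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function with $L$-Lipschitz gradient on a Hilbert space, attaining its minimum over a closed convex set $C$. We study gradient-projection steps of size $\gamma$ that are over-relaxed by a factor $\rho\in(1,2)$. If the result is projected onto $C$ again, as in a scheme of Tian and Huang, we determine the exact threshold for $\gamma L$. It equals $2/\rho$ up to the golden ratio and $2-2/(1+\sqrt{2-\rho})^2$ beyond it. Below the threshold the iterates converge weakly, and the regularized hybrid steepest descent version converges strongly under standard conditions on its vanishing parameters. Above the threshold both methods can cycle on a convex quadratic program in at most three variables. Without the second projection, the threshold has exact order $(2-\rho)^{1/3}$ as $\rho\to2$. In particular, no positive step size allows all $\rho<2$, in contrast with the quadratic case.

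**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** constrained convex minimization; gradient-projection algorithm; over-relaxation; hybrid steepest descent; variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Proj}_C$ is the metric projection. We use the following terms for mappings on $H$.

- $T$ is *nonexpansive* if it is $1$-Lipschitz.
- $T$ is *averaged* if it is a strict convex combination of $I$ and a nonexpansive mapping.
- $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

Our subject is the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
where $f:H\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz on $H$ with $L>0$, and the solution set $S$ is nonempty. For $\gamma>0$, the relaxed gradient-projection algorithm is
$$x_{n+1}=(1-\rho)x_n+\rho\operatorname{Proj}_C(x_n-\gamma\nabla f(x_n)).\tag{1.2}$$
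When $\rho>1$, its iterates may leave $C$, and even for $\rho=1$ they need not converge strongly [1]. A second projection addresses the first difficulty, and Yamada's hybrid steepest descent method [2] addresses the second. With a Tikhonov term included, the scheme becomes
$$\begin{aligned}z_n&=(1-\rho_n)x_n+\rho_n\operatorname{Proj}_C\big(x_n-\gamma(\nabla f(x_n)+\lambda_nx_n)\big),\\ x_{n+1}&=\operatorname{Proj}_K(z_n-s_nFz_n).\end{aligned}\tag{1.3}$$
Here $K\supset C$ is closed and convex, $x_0\in K$, $s_n,\lambda_n\ge0$, and $F:H\to H$ is Lipschitz and $\eta$-strongly monotone. The main cases are $K=C$ and $K=H$. The target is the unique $x^*\in S$ satisfying
$$\langle Fx^*,x-x^*\rangle\ge0\qquad\text{for all }x\in S.\tag{1.4}$$

Tian and Huang iterate the nonexpansive part of the averaged gradient-projection mapping. This amounts to one particular over-relaxation, and their result reads as follows in our notation.

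**Theorem 1.1** [3] *Let $K=C$, $\gamma L<2$ and $\rho_n=4/(2+\gamma(L+\lambda_n))$, and let $F$ have a Lipschitz constant below $\sqrt{2\eta}$. Suppose that $s_n\in(0,1)$, $s_n\to0$, $\sum s_n=\infty$, $\lambda_n=o(s_n)$, and that $\{s_n\}$ and $\{\lambda_n\}$ have bounded variation. Then (1.3) converges strongly to $x^*$.*

For (1.2), two ranges of over-relaxation are known.

**Theorem 1.2** [4, 5] *The sequence (1.2) converges weakly to a point of $S$ if $\gamma L<2$ and $0<\rho<2-\gamma L/2$. If $f$ is quadratic, it also does so when $\gamma L<1$ and $0<\rho<2$.*

The averagedness constant behind the first range is optimal [6]. It therefore takes a different argument to decide how far these methods can be over-relaxed. A question of this kind for extended Douglas–Rachford splitting is treated in [7].

Let $\varphi=(1+\sqrt5)/2$, and define the continuous decreasing function
$$\Lambda(\rho)=\begin{cases}\dfrac2\rho,&1<\rho\le\varphi,\\[2mm] 2-\dfrac{2}{(1+\sqrt{2-\rho})^2},&\varphi\le\rho<2.\end{cases}\tag{1.5}$$
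In this paper we prove weak and strong convergence theorems for $1<\rho<2$ under either of the conditions

**(A)** $\gamma L<\Lambda(\rho)$;

**(B)** $K=H$ and $(\gamma L)^3<2-\rho$.

For $K=C$, convergence can fail whenever $\gamma L>\Lambda(\rho)$. At $\gamma=1/L$, for example, Theorem 1.1 uses $\rho_n\to4/3$, averagedness allows $\rho<3/2$, and the true threshold is $2\sqrt2-1$.

For $K=H$, we show that (1.2) can cycle whenever $\gamma L\le1$ and $0<2-\rho\le(\gamma L/15)^3$. Thus the exponent in (B) is optimal, and the second part of Theorem 1.2 does not extend to general convex functions.

We do not decide the borderline case $\gamma L=\Lambda(\rho)$, nor the best constant in (B).

Several tools come from control theory: the multipliers of Zames and Falb [8], the continuation argument of Megretski and Rantzer [9], and Will'ems available storage [10]. Multipliers were applied to optimization algorithms in [11], and cycles built from roots of unity were used for the heavy-ball method in [12]. Our contribution is the construction of multipliers and cycles that match each other.

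## 2 Preliminaries

Write $\beta=\gamma L$, $G=\operatorname{Proj}_C(I-\gamma\nabla f)$ and $d(x)=x-Gx$. Let $N_K(x)$ be the normal cone of $K$ at $x$.

**Proposition 2.1** [13] *Let $\beta<2$.*

(i) *The mappings $I-\gamma\nabla f$ and $G$ are nonexpansive, and $\operatorname{Fix}G=S$. In particular, $\langle d(x),x-p\rangle\ge0$ for $p\in S$.*

(ii) *$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.*

(iii) *There is a proper convex function $h$ such that $\gamma\nabla f(x)\in\partial h\big(x-\gamma\nabla f(x)/\beta\big)$ for all $x$.*

**Lemma 2.2** (Demiclosedness and Opial's lemma [13]) *Let $\beta<2$. If $d(x_n)\to0$, then every weak sequential cluster point of $\{x_n\}$ lies in $S$. If also $\|x_n-p\|$ converges for each $p\in S$, then $\{x_n\}$ converges weakly.*

**Lemma 2.3** [14] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

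For $H$-valued sequences indexed by $\mathbb Z$ we use the following notation.

- $\Delta\xi_k=\xi_{k+1}-\xi_k$, and $\|\cdot\|_2$ is the $\ell^2$ norm.
- $z=e^{i\theta}$, and $\int$ is the mean over $\theta\in(0,2\pi)$.
- If $\Delta\xi\in\ell^2$, then $\hat\xi=(z-1)^{-1}\sum_k\Delta\xi_kz^{-k}$. For $\xi\in\ell^2$ this is the usual Fourier transform.
- In the complexification of $H$, the inner product is conjugate-linear in its first argument. We put $\xi\cdot\zeta=\operatorname{Re}\langle\xi,\zeta\rangle$ and $\xi\wedge\zeta=\xi\cdot(i\zeta)$. The form $\wedge$ is antisymmetric.

A *multiplier* is a function $M=\sum_{j\ne0}w_j(1-z^j)$ whose weights $w_j\ge0$ decay exponentially and satisfy $\sum jw_j=0$. The last condition says that $M=O(|z-1|^2)$. The next lemma is a version of the Zames–Falb inequality for sequences with square-summable increments.

**Lemma 2.4** *Let $h$ be proper and convex, let $\zeta_k\in\partial h(\xi_k)$, and let $\Delta\xi,\Delta\zeta\in\ell^2$. Put*
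$$D(l,k)=h(\xi_l)-h(\xi_k)-\langle\zeta_k,\xi_l-\xi_k\rangle,\qquad R(j)=\sum_kD(k+j,k).$$
*Then every multiplier satisfies $\int\hat\zeta\cdot M\hat\xi=\sum_{j\ne0}w_jR(j)\ge0$.*

*Proof* Since $0\le D(l,k)\le\langle\zeta_l-\zeta_k,\xi_l-\xi_k\rangle$, we have $0\le R(j)\le j^2\|\Delta\zeta\|_2\|\Delta\xi\|_2$. Summing the identity
$$D(l+1,k)+D(l,k+1)-D(l,k)-D(l+1,k+1)=\langle\Delta\zeta_k,\Delta\xi_l\rangle$$
along $l=k+j$ gives $R(j+1)-2R(j)+R(j-1)=\sum_k\langle\Delta\zeta_k,\Delta\xi_{k+j}\rangle$.

Write $M/|z-1|^2=\sum m_jz^j$. The $m_j$ are real and decay exponentially, and $m_{j+1}-2m_j+m_{j-1}=w_j$ for $j\ne0$. Parseval's identity, summation by parts and $R(0)=0$ now give the claim. $\square$

## 3 Main results

In the range considered here, $I-\rho d$ need not be nonexpansive. We replace that property by a stability estimate. A *perturbed orbit* is a sequence with $x_0\in K$ and
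$$x_{k+1}=\operatorname{Proj}_K(x_k-\rho d_k+e_k),\qquad d_k=d(x_k),\tag{3.1}$$
where the errors $e_k\in H$ are arbitrary. For such an orbit put
$$y_k=Gx_k,\quad u_k=\gamma\nabla f(x_k),\quad v_k=d_k-u_k,\quad r_k=-\Delta x_k-\rho d_k,\quad q_k=r_k+e_k.$$
With $\sigma=\rho-1$, we have
$$v_k\in N_C(y_k),\qquad q_k\in N_K(x_{k+1}),\qquad \rho y_k=\sigma x_k+x_{k+1}+r_k.\tag{3.2}$$

**Proposition 3.1** *Let $1<\rho<2$, and assume (A) or (B). There is $\varepsilon_0>0$ such that $\|e\|_2\ge\varepsilon_0\|d\|_2$ for every perturbed orbit with $x_0\in S$ and $d,e\in\ell^2$.*

*Proof* Extend the orbit by $x_k=x_0$ and $e_k=0$ for $k<0$. We may assume that $D:=\|d\|_2>0$ and $\|e\|_2=\varepsilon D$ with $\varepsilon\le1$. All implied constants below depend only on $\rho$ and $\beta$.

Since $x_k\in K$, we have $\|\Delta x_k\|\le\rho\|d_k\|+\|e_k\|$. Hence $\Delta x,\Delta y,\Delta u,\Delta v$ and $r$ have $\ell^2$ norm $O(D)$. The main task is to prove that
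$$\|\Delta u\|_2^2=O(\varepsilon D^2).\tag{3.3}$$

In Steps 1–3 we omit hats from Fourier transforms. Put $\mathsf s=\sin(\theta/2)$, $\mathsf c=\cos(\theta/2)$, $t=\mathsf c/\mathsf s$ and $X=(\rho d+r)/2$. Then
$$x=(1+it)X,\qquad zx=-(1-it)X.$$
Let $\beta_0>\beta$, and let $M_1,M_2$ be multipliers such that $\operatorname{Re}M_1/|z-1|^2$ is bounded below by a positive constant. Define
$$T_0=u\cdot M_1(x-u/\beta_0)+(d-u)\cdot M_2(x-d).$$
Apply Lemma 2.4 to the function in Proposition 2.1(iii) and to the indicator of $C$. This gives, for some $c_0>0$,
$$\int T_0\ge\Big(\frac1\beta-\frac1{\beta_0}\Big)\int\operatorname{Re}M_1\,\|u\|^2\ge c_0\|\Delta u\|_2^2.\tag{3.4}$$

*Step 1. A sum of squares under (A).* Let $\beta_0=\Lambda(\rho)$ and $\kappa=1+2\sigma$. Choose
$$(a,m)=\begin{cases}\Big(\dfrac{1-\sigma}{\rho},\ 1-\sigma\Big),&\rho\le\varphi,\\[3mm] \Big(\dfrac{1-\ell}{1+\ell},\ \dfrac1{(1+\ell)^2}\Big),\quad \ell=\dfrac1{1+\sqrt{2-\rho}},&\rho>\varphi.\end{cases}$$
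In both cases $0<a<1$ and
$$m=\frac{2a}{\beta_0},\qquad(2-\rho)m=\Big(1-\frac{(1-a)\rho}2\Big)^2.\tag{3.5}$$
Put
$$\nu=\frac{(1-a)^2}{4m},\qquad a'=1+2\nu\rho-\frac{1-a}m,\qquad b'=\nu\rho-\sigma.$$
The function $M[A,B]=2\mathsf s^2(A\mathsf s^2+\kappa\mathsf c^2+2iB\mathsf s\mathsf c)$ has the four weights
$$w_{\pm1}=\frac{A\mp B}2,\qquad w_{\pm2}=\frac{\kappa-A\pm2B}8.$$
Therefore $M_1=M[a,\sigma a]$ and $M_2=M[1,\sigma]$ are multipliers, and $\operatorname{Re}M_1\ge a|z-1|^2/2$.

From now on, $w_j$ denotes the weights of $M_3=M[a',b']$. Set
$$\omega_0=\frac{w_{-1}}\sigma,\quad\omega_2=\min\Big\{\frac{w_1}\sigma,w_2\Big\},\quad g_1=\frac{2\kappa}{\beta_0}-4\sigma^2m,\quad g_2=1+3\sigma-\nu\rho^2.$$
In Step 2 we verify that
$$w_{\pm1},w_{\pm2}\ge0,\qquad\omega_0+\omega_2\ge\nu\rho-a',\qquad g_1>0,\qquad g_1g_2\ge\kappa^2.\tag{3.6}$$

Apply Lemma 2.4 to the indicator of $K$, with $\xi_k=x_{k+1}$ and $\zeta_k=q_k$. Since $y_k,y_{k+2}\in K$, (3.2) yields the additional inequalities
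$$\sigma R(-1)\ge\sum_k\langle q_k,r_k\rangle,\qquad\sigma R(1)+R(2)\ge\sum_k\langle q_k,r_{k+2}\rangle.$$
We use these with weights $\omega_0$ and $\omega_2$. Replacing $q$ by $r$ in the resulting inequality costs $O(\varepsilon D^2)$. Hence
$$T=T_0+\frac1\rho\Big(r\cdot M_3zx-(\omega_0+\omega_2\cos2\theta)\|r\|^2\Big)$$
satisfies $\int T\ge c_0\|\Delta u\|_2^2-O(\varepsilon D^2)$. For (3.3), it suffices to show that $T\le0$.

Write $\widetilde M_j=M_j/(2\mathsf s^2)$. Direct multiplication gives
$$\begin{aligned}\widetilde M_2(1+it)&=1+i\kappa t,\\ (\widetilde M_2-\widetilde M_1)(1+it)&=(1-a)(\mathsf s^2-2\sigma\mathsf c^2+i\kappa\mathsf s\mathsf c),\\ \widetilde M_3(1-it)&=a'\mathsf s^2+(1+2\nu\rho)\mathsf c^2+i\tfrac{1-a}m\mathsf s\mathsf c-i\kappa t.\end{aligned}$$
The terms containing $i\kappa t$ cancel in $T$, because $d+r/\rho=2X/\rho$ and $X\wedge X=0$. Thus
$$-\frac T{2\mathsf s^2}=\mathsf s^2E_0+\mathsf c^2E_1+\mathsf s\mathsf cE_2+\frac{\omega_0+\omega_2\cos2\theta}{2\rho\mathsf s^2}\|r\|^2,$$
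where
$$\begin{aligned}E_0&=\tfrac m2\|u\|^2+(1-a)u\cdot X-u\cdot d+\|d\|^2-d\cdot X+\tfrac{a'}\rho r\cdot X,\\ E_1&=\tfrac\kappa{\beta_0}\|u\|^2-2\sigma(1-a)u\cdot X-\kappa u\cdot d+\kappa\|d\|^2-d\cdot X+\tfrac{1+2\nu\rho}\rho r\cdot X,\\ E_2&=\kappa(1-a)u\wedge X-2\sigma u\wedge d+\tfrac{1-a}mX\wedge d.\end{aligned}$$
Let $P=mu+(1-a)X-d$ and $P'=(1-a)X-2\sigma mu$. From (3.5) and $2X=\rho d+r$ we get
$$E_0=\frac{\|P\|^2}{2m}+\frac{a'-\nu\rho}{2\rho}\|r\|^2,\qquad E_2=\frac{P\wedge P'}m,$$
$$E_1=\frac{\|P'\|^2}{2m}+\frac{1+\nu\rho}{2\rho}\|r\|^2+\frac12\big(g_1\|u\|^2-2\kappa u\cdot d+g_2\|d\|^2\big).$$
Since $\cos2\theta=1-8\mathsf s^2\mathsf c^2$, we arrive at
$$-\frac T{2\mathsf s^2}=\frac{\|\mathsf sP+i\mathsf cP'\|^2}{2m}+\frac{\mathsf c^2}2\big(g_1\|u\|^2-2\kappa u\cdot d+g_2\|d\|^2\big)+\frac\psi{2\rho}\|r\|^2,\tag{3.7}$$
where, with $\omega=\omega_0+\omega_2$,
$$\psi=(a'-\nu\rho)\mathsf s^2+(1+\nu\rho-8\omega_2)\mathsf c^2+\omega/\mathsf s^2.$$
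Now $1/\mathsf s^2\ge\mathsf s^2+2\mathsf c^2$, and $8\omega_2\le8w_2=1+2\nu\rho-a'\le1+\nu\rho+\omega$. By (3.6), $\psi\ge0$, and the other two terms in (3.7) are nonnegative as well. Hence $T\le0$.

*Step 2. Verification of (3.6).* First let $\rho\le\varphi$, so that $\sigma+\sigma^2\le1$. Then $a'=a$, $\nu\rho=\sigma^2/(1-\sigma^2)\le\sigma$ and $b'\le0$. Thus $w_1,w_{-2}\ge0$. Moreover,
$$w_2=\frac\sigma{4(1-\sigma^2)},\qquad w_{-1}=\frac{(1-\sigma)(1-2\sigma)+\sigma^3}{2(1-\sigma^2)},\qquad\nu\rho-a'=\frac{2\sigma-1}{1-\sigma^2}.$$
This settles the first two conditions when $\sigma\le1/2$. For $\sigma\ge1/2$, they follow from $(1-\sigma)(2\sigma-1)\le1/8\le\sigma^3$ and
$$\omega_0+\frac{w_1}\sigma+a'=\frac{1-\sigma}\sigma\ge\sigma\ge\nu\rho,$$
$$\omega_0+w_2+a'-\nu\rho=\frac{2(1-\sigma-\sigma^2)+\sigma^2(2\sigma-1)}{4\sigma(1-\sigma^2)}\ge0.$$
Finally,
$$g_1=\kappa\rho-4\sigma^2(1-\sigma)\ge\kappa+2\sigma^2,\qquad g_2=1+3\sigma-\frac{\sigma^2}{1-\sigma}\ge\kappa-\sigma^2.$$
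Therefore $g_1g_2\ge\kappa^2+\sigma^2(\kappa-2\sigma^2)\ge\kappa^2$.

Now let $\rho>\varphi$. Then $\ell+\ell^2>1$, $a<1/4$, $\nu=\ell^2>1/4$ and $a'=\nu\sigma=2\ell-1$. We have $\nu\le\sigma\le2\nu$. Indeed,
$$2\ell-1-\ell^4=(1-\ell)(\ell^3+\ell^2+\ell-1)\ge0,$$
and $2\ell^4+1\ge4(2/27)^{1/4}\ell>2\ell$ by the arithmetic-geometric mean inequality. It follows that
$$0\le\frac{w_1}\sigma=\frac{\sigma-\nu}{2\sigma}\le\frac14\le\frac{\ell(1+\ell)}4=w_2,\qquad w_{-1}=\nu\sigma-w_1\ge0,$$
$$8w_{-2}=(1-\nu\sigma)+2\sigma(1-\nu)+2(\sigma-\nu)\ge0,\qquad\omega_0+\omega_2=\nu=\nu\rho-a'.$$
Using $m(1-\nu)=a$ and $1-\sigma=a(1-\nu)/\nu$, we obtain
$$g_1=\frac{\kappa-4\sigma^2a}{1-\nu}>0,\qquad g_2=(1-\nu)\rho^2+\sigma(1-\sigma)\ge(1-\nu)(\kappa+\sigma^2+a).$$
So $g_1g_2\ge\kappa^2$ follows from
$$\kappa(1/a-4)+\kappa/\sigma^2\ge4\sigma^2+4a.$$
If $\sigma\le3/4$, the left side is at least $40/9$ and the right side is at most $13/4$. If $\sigma\ge3/4$, then $\ell\ge2/3$ and $a\le1/5$. The left side is then at least $\kappa+3>5$, and the right side is below $5$. This proves (3.3) under (A).

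*Step 3. Proof of (3.3) under (B).* Since $\Lambda(2\sqrt2-1)=1$ and $\Lambda(15/8)>0.9$, condition (B) implies (A) when $\rho\le15/8$. So let $\rho>15/8$, and set
$$\beta_0=(2-\rho)^{1/3}<\tfrac12,\qquad\delta=1-\tfrac\rho2=\tfrac12\beta_0^3,\qquad\alpha=\tfrac12\beta_0,\qquad b=\tfrac34\alpha,$$
$$J=\frac1{1+\alpha^2t^2},\qquad\chi=\frac t{\alpha^2+t^2},\qquad w=t\chi\in[0,1],\qquad A=\delta(1-w)+w.$$
We take $M_1=JA$ and $M_2=J(1+ib\chi)$. Both are $O(|z-1|^2)$, and $M_1\ge\delta\mathsf s^2$.

To check their weights, let $\tau=(1-\alpha)/(1+\alpha)$ and $\pi_j=(1-\tau^2)\tau^{j-1}/2$. Geometric series over $j\ge1$ give
$$\sum\pi_j(1-\cos j\theta)=J,\qquad\sum(-1)^j\pi_j(1-\cos j\theta)=w-1,$$
$$\sum\pi_j\sin j\theta=\alpha tJ,\qquad\sum(-1)^{j+1}\pi_j\sin j\theta=\alpha\chi.$$
Also $(1-\alpha^4)Jw=J+w-1$ and $(1-\alpha^4)J\chi=\chi-\alpha^2tJ$. Therefore
$$M_1=\sum\pi_j\Big(\delta+(1-\delta)\frac{1+(-1)^j}{1-\alpha^4}\Big)(1-\cos j\theta),$$
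$$M_2=\sum\pi_j\Big(1-\cos j\theta+\frac{3i}4\,\frac{(-1)^{j+1}-\alpha^2}{1-\alpha^4}\sin j\theta\Big).$$
The coefficient of $i\sin j\theta$ inside the last bracket has modulus below $1$. Hence both functions are multipliers.

Here $r=-e$, so replacing $x$ by $(1-\delta)(1+it)d$ changes $\int T_0$ by $O(\varepsilon D^2)$. After this replacement,
$$-T_0/J=\frac A{\beta_0}\|u\|^2-u\cdot Zd+B\|d\|^2,$$
where
$$B=\delta+(1-\delta)bw\ge\delta(1-w)+bw,\qquad Z=(1-\delta)A+B+i\chi\big(\delta b-(1-\delta)^2\alpha^2\big).$$
Since $\delta b\le\alpha^2$ and $\alpha^2\chi^2=w(1-w)$,
$$|Z|^2\le\big(2\delta(1-w)+(1+b)w\big)^2+\alpha^2w(1-w)\le\frac4{\beta_0}AB.$$
For the last inequality, compare the coefficients of $(1-w)^2$, $w^2$ and $w(1-w)$:
$$4\delta^2\le\frac{4\delta^2}{\beta_0},\qquad(1+b)^2\le\frac32=\frac{4b}{\beta_0},\qquad4\delta(1+b)+\alpha^2\le5\delta+\frac\delta{2\beta_0}\le\frac{4\delta}{\beta_0}.$$
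The modified $T_0$ is thus nonpositive, and (3.4) gives (3.3).

*Step 4. Conclusion.* Monotonicity of the two normal cones gives
$$\|\Delta x_{k+1}\|^2+\|\Delta q_k\|^2\le\|\Delta x_k-\rho\Delta d_k+\Delta e_k\|^2,$$
$$\langle\Delta d_k,\Delta x_k\rangle\ge\|\Delta d_k\|^2+\langle\Delta u_k,\Delta y_k\rangle.$$
Summing, and using $\rho<2$ and (3.3), we find $\|\Delta q\|_2^2=O(\varepsilon^{1/2}D^2)$. By (3.2) and $\langle q_{k-1},\Delta x_k\rangle\le0$,
$$\langle q_k,r_k\rangle\le\sigma\langle q_k,\Delta x_k\rangle\le\sigma\langle\Delta q_{k-1},\Delta x_k\rangle.$$
Hence $\|r\|_2=O(\varepsilon^{1/8}D)$.

Convexity of $f$ and $\langle v_{k+1},\Delta y_k\rangle\ge0$ imply
$$\gamma f(x_{k+1})-\gamma f(x_k)\le\langle u_{k+1},\Delta d_k\rangle+\langle d_{k+1},\Delta y_k\rangle.$$
Sum by parts, and use $d_0=0$, Proposition 2.1(ii) and $f(y_j)\ge f(x_0)$. This gives
$$\sum_{k=0}^{j-1}\big(\langle d_{k+1},\Delta y_k\rangle-\langle\Delta u_k,d_k\rangle\big)\ge\gamma f(x_j)-\langle u_j,d_j\rangle-\gamma f(x_0)\ge-\frac\beta2\|d_j\|^2.$$
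Insert $\Delta y_k=-d_{k+1}-\sigma d_k-r_k$ and let $j\to\infty$. We obtain
$$(1-\sigma)D\le\|\Delta u\|_2+\|r\|_2=O(\varepsilon^{1/8}D).$$
Thus $\varepsilon$ is bounded away from zero. $\square$

Next we remove the square-summability assumption and obtain a Lyapunov function.

**Proposition 3.2** *Let $1<\rho<2$, assume (A) or (B), and fix $p\in S$. There are $g>0$ and $W:K\to[0,\infty)$ such that, for all $x\in K$ and $e\in H$,*
$$W(x)\le\|x-p\|^2,\qquad W\big(\operatorname{Proj}_K(x-\rho d(x)+e)\big)\le W(x)-g^2\|d(x)\|^2+\|e\|^2.\tag{3.8}$$

*Proof* For $\rho'\in[1,\rho]$, consider the perturbed orbits with parameter $\rho'$ and $x_0=p$. Let $g(\rho')$ be the largest $g\in[0,1]$ for which all these orbits satisfy
$$g^2\sum_{k<j}\|d_k\|^2\le\sum_{k<j}\|e_k\|^2\qquad(j\ge1).\tag{3.9}$$
Let $g_0(\rho')$ be the largest $g\in[0,1]$ for which $g\|d\|_2\le\|e\|_2$ holds on those orbits with $d,e\in\ell^2$. Clearly $g\le g_0$.

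An orbit with parameter $\rho'$ and errors $e$ is also an orbit with parameter $\rho''$ and errors $e+(\rho''-\rho')d$. Hence $g$ and $g_0$ are $1$-Lipschitz. If $g(\rho')>0$, then setting $e_k=0$ for $k\ge j$ produces an orbit with $d\in\ell^2$ and leaves the first $j$ steps unchanged. So $g(\rho')>0$ implies $g(\rho')=g_0(\rho')$.

For $\rho'=1$ we have $\|x_{k+1}-y_k\|\le\|e_k\|$ and
$$\gamma\nabla f(y_k)+v_{k+1}=(I-\gamma\nabla f)x_{k+1}-(I-\gamma\nabla f)y_k-\Delta y_k.$$
Proposition 2.1 and $\langle v_{k+1},\Delta y_k\rangle\ge0$ then give
$$\gamma f(y_{k+1})-\gamma f(y_k)\le\|e_k\|\|\Delta y_k\|-(1-\beta/2)\|\Delta y_k\|^2.$$
Sum this inequality, noting that $f(y_j)\ge f(y_0)$ and $\|d_{k+1}\|\le\|e_k\|+\|\Delta y_k\|$. It follows that $g(1)>0$.

Conditions (A) and (B) persist when $\rho$ decreases, so Proposition 3.1 shows that $g_0>0$ on $[1,\rho]$. The set $\{g>0\}=\{g=g_0\}$ is therefore nonempty, open and closed in $[1,\rho]$. Consequently $g:=g(\rho)>0$.

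Define
$$W(x)=\sup\sum_{k<j}\big(g^2\|d_k\|^2-\|e_k\|^2\big),$$
where the supremum runs over $j\ge0$ and all perturbed orbits starting at $x$. Then $W\ge0$, and $W(p)=0$ by (3.9). Prefixing one step to an orbit gives the second inequality in (3.8). Applying it at $p$ with $e=x-p$ gives the first. $\square$

**Theorem 3.3** *Let $1<\rho<2$, and assume (A) or (B). Let $\{x_n\}$ be generated by (1.3), with $\rho_n\to\rho$.*

(a) *If $s_n=\lambda_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $S$.*

(b) *If $s_n>0$, $s_n\to0$, $\sum s_n=\infty$ and $\lambda_n=o(s_n)$, then $\{x_n\}$ converges strongly to the solution $x^*$ of (1.4).*

*Proof* Write $d_n=d(x_n)$. All estimates below are for large $n$, so that $1<\rho_n<2$.

(a) Apply (3.8) with $e=(\rho-\rho_n)d_n$. Then $W(x_{n+1})\le W(x_n)-\frac12g^2\|d_n\|^2$, and so $\sum\|d_n\|^2<\infty$. For every $p\in S$, Proposition 2.1(i) gives
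$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+4\|d_n\|^2.$$
Thus $\|x_n-p\|$ converges, and Lemma 2.2 applies.

(b) Take $p=x^*$ in Proposition 3.2, and put $R_n=\|x_n-x^*\|$. Note that $\|d_n\|\le2R_n$ and $\|z_n-x_n+\rho_nd_n\|\le2\gamma\lambda_n\|x_n\|$. Hence $x_{n+1}=\operatorname{Proj}_K(x_n-\rho_nd_n+c_n)$, where
$$\|c_n\|=O(s_n)(1+R_n),\qquad\|c_n+s_nFx_n\|\le O(s_n)\|d_n\|+o(s_n)(1+R_n).$$
Using $\langle d_n,x_n-x^*\rangle\ge0$, strong monotonicity and Young's inequality, we get
$$\begin{aligned}R_{n+1}^2&\le R_n^2+2\langle c_n,x_n-x^*\rangle+8\|d_n\|^2+2\|c_n\|^2\\&\le R_n^2+9\|d_n\|^2-2s_n\big(\eta R_n^2+\langle Fx^*,x_n-x^*\rangle\big)+o(s_n)(1+R_n^2).\end{aligned}$$
By (3.8) with $e=(\rho-\rho_n)d_n+c_n$,
$$W(x_{n+1})\le W(x_n)-\tfrac12g^2\|d_n\|^2+o(s_n)(1+R_n^2).$$
Let $V_n=R_n^2+20g^{-2}W(x_n)$ and $\eta'=\eta/(1+20g^{-2})$. Then $R_n^2\le V_n$ and $\eta'V_n\le\eta R_n^2$. The last two estimates combine to give
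$$V_{n+1}\le(1-\eta's_n)V_n+s_n\delta_n,\qquad\delta_n=-2\langle Fx^*,x_n-x^*\rangle-\frac{\|d_n\|^2}{s_n}+o(1).\tag{3.10}$$
Since $\delta_n\le\frac12\eta'V_n+O(1)$, the sequence $\{V_n\}$ is bounded, and so is $\{x_n\}$.

Suppose that $\delta_n$ stays above a positive constant along a subsequence. Along it, $\|d_n\|^2=O(s_n)\to0$. By Lemma 2.2, a further subsequence converges weakly to a point of $S$, and (1.4) gives a contradiction. Hence $\limsup\delta_n\le0$, and Lemma 2.3 yields $V_n\to0$. $\square$

The following theorem shows that (1.5) is the exact threshold for $K=C$, even among quadratic programs.

**Theorem 3.4** *Let $\gamma,L>0$. Suppose that either $1<\rho<2$ and $\gamma L>\Lambda(\rho)$, or $\rho\ge2$. There are a polytope $C$ in a space of dimension at most three, a convex quadratic $f$ with $L$-Lipschitz gradient, and $x_0\in C$ with the following property. For every $F$ there is $\varepsilon>0$ such that (1.3), with $K=C$, $\rho_n=\rho$ and any $s_n,\lambda_n\in[0,\varepsilon]$, alternates between two distinct points.*

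*Proof* Suppose first that $\rho\le\varphi$. Choose $\beta'$ with $2/\rho<\beta'\le\min\{\beta,2\}$, and let $C=[-1,1]$ and $\gamma f(x)=\beta'x^2/2$. The relaxed step sends $\pm1$ to $\mp(\rho\beta'-1)$. A whole neighborhood of this point projects to $\mp1$, which proves the claim.

Now let $\rho>\varphi$. Choose $\rho'\in(\varphi,\min\{\rho,2\})$ with $\beta':=\Lambda(\rho')<\beta$. Let $\ell,a,m$ be the numbers from Step 1 above for $\rho'$, so that $\beta'=2(1-\ell^2)$. Since $\ell+\ell^2>1$, there are $x,u\in\mathbb R^2$ with
$$\|x\|=1,\qquad\langle u,x\rangle=\frac{2(1-\ell)}\ell,\qquad\|u\|^2=\beta'\langle u,x\rangle.$$
Put $y=ax-mu$, $v=x-u-y$ and $r(\rho)=2x-\rho(x-y)$. Using $m\beta'=2a$, we compute
$$\|y\|=a,\qquad\langle x,y\rangle=-a^2\,\frac{\ell+2}\ell,\qquad\langle v,y\rangle=0.$$
Since $2-\rho'=(1-\ell)^2/\ell^2$, it follows that
$$\langle r(\rho'),x+y\rangle=0,\qquad\langle r(\rho'),y\rangle=a^2\Big(\rho'-(2-\rho')\frac{\ell+2}\ell\Big)\ge0.$$
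For the last inequality, the subtracted term is at most $\varphi^{-2}(1+2\varphi)=\varphi$. Both $\langle r(\rho),x\pm y\rangle$ are therefore nonpositive at $\rho'$. They are strictly decreasing in $\rho$, so
$$\langle r(\rho),x\pm y\rangle<0.\tag{3.11}$$

For $\tau,A>0$, let $X_\pm=(\pm x,0)$ and $Y_\pm=(\pm y,\tau)$. Let $C\subset\mathbb R^3$ be the convex hull of these four points, and define
$$\gamma f(\xi,\xi_3)=\frac{\langle u,\xi\rangle^2}{2\langle u,x\rangle}-A\xi_3.$$
The gradient of $f$ is $\beta'/\gamma$-Lipschitz.

We have $X_++\rho(Y_+-X_+)-X_-=(r(\rho),\rho\tau)$. Its inner products with $X_+-X_-$ and $Y_\pm-X_-$ are
$$2\langle r(\rho),x\rangle\qquad\text{and}\qquad\langle r(\rho),x\pm y\rangle+\rho\tau^2.$$
By (3.11), we can fix $\tau$ so small that all three are negative. Then a neighborhood of $X_++\rho(Y_+-X_+)$ projects to $X_-$.

Next, $X_+-\gamma\nabla f(X_+)-Y_+=(v,A-\tau)$. This vector is orthogonal to $Y_--Y_+$, and for large $A$ its inner products with $X_\pm-Y_+$ are negative. Hence $GX_+=Y_+$.

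For small $s_n$ and $\lambda_n$, the scheme thus maps $X_+$ to $X_-$. By symmetry, it maps $X_-$ to $X_+$. $\square$

By Theorem 1.2, a counterexample for $K=H$, $\gamma L<1$ and $\rho<2$ cannot be quadratic. The next one combines three frequencies.

**Theorem 3.5** *Let $0<\gamma L\le1$ and $0<2-\rho\le(\gamma L/15)^3$. There are a polytope $C\subset\mathbb R^5$ and a convex function $f$ on $\mathbb R^5$ with $L$-Lipschitz gradient for which (1.2) has a nonconstant periodic orbit.*

*Proof* Let $\delta=1-\rho/2$ and $\varrho=\rho/2$. Choose an even integer $N$ with
$$\tau:=\tan(\pi/N)\in[\beta^2/70,\ \beta^2/64].$$
This is possible because the corresponding interval for $N$ has length greater than $2$. Note that $\delta\le\beta\tau/90$.

Put $\omega=2\pi/N$ and $(\theta_0,\theta_1,\theta_2)=(\pi,\pi-\omega,\omega)$. The numbers $t_j=\cot(\theta_j/2)$ are $0,\tau,1/\tau$. Given $B_j>0$ and $\zeta_j\in\mathbb C$ with $\zeta_0$ real, define $N$-periodic sequences in $\mathbb R\times\mathbb C^2=\mathbb R^5$ by their coordinates
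$$d_k^j=B_j^{1/2}e^{ik\theta_j},\qquad u_k^j=\overline{\zeta_j}\,B_j^{-1/2}e^{ik\theta_j},\qquad x_k^j=\varrho(1+it_j)d_k^j.$$
Then $x_{k+1}=x_k-\rho d_k$. Set $y_k=x_k-d_k$, $v_k=d_k-u_k$ and $\xi_k=x_k-u_k/\beta$. We shall arrange that
$$\langle u_k,\xi_k-\xi_{k+l}\rangle\ge0,\qquad\langle v_k,y_k-y_{k+l}\rangle\ge0\qquad(k,l\in\mathbb Z).\tag{3.12}$$

These two quantities equal $\sum_j\operatorname{Re}\big((1-e^{il\theta_j})E_j\big)$ with $E=Y$ and $E=Z$, respectively, where
$$Y_j=\varrho(1+it_j)\zeta_j-\frac{|\zeta_j|^2}{\beta B_j},\qquad Z_j=(B_j-\zeta_j)(-\delta+i\varrho t_j).$$
Suppose that $\operatorname{Im}E_1=\operatorname{Im}E_2$. For even $l$, the sum is $\operatorname{Re}(E_1+E_2)(1-\cos l\omega)$. For odd $l$, it is twice
$$(E_0+\operatorname{Re}E_1)\cos^2\tfrac{l\omega}2+2\operatorname{Im}E_1\cos\tfrac{l\omega}2\sin\tfrac{l\omega}2+(E_0+\operatorname{Re}E_2)\sin^2\tfrac{l\omega}2.$$
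It then suffices to have
$$\operatorname{Re}(E_1+E_2)>0,\quad E_0+\operatorname{Re}E_1>0,\quad(E_0+\operatorname{Re}E_1)(E_0+\operatorname{Re}E_2)>(\operatorname{Im}E_1)^2.\tag{3.13}$$

Take
$$B_0=2,\quad\zeta_0=\beta,\qquad B_1=1,\quad\zeta_1=\frac{\beta(2+i)}4,\qquad\zeta_2=\frac{\beta\tau(2+3\tau+i)}8.$$
Then
$$\operatorname{Im}Y_1=\operatorname{Im}Y_2=\varrho\beta\Big(\frac14+\frac\tau2\Big),\qquad\operatorname{Im}Z_1=\varrho\tau\Big(1-\frac\beta2\Big)+\frac{\delta\beta}4\in(0,\tau].$$
Let $B_2=\operatorname{Re}\zeta_2+c$, where $c=\tau(\operatorname{Im}Z_1-\delta\beta\tau/8)/\varrho\in(0,2\tau^2]$. This gives $\operatorname{Im}Z_2=\operatorname{Im}Z_1$.

Since $\tau\le\beta/64$, $\delta\le1/6750$ and $|\zeta_2|^2/(\beta B_2)\le\tau/3$, we have
$$Y_0\ge0.49\beta,\quad\operatorname{Re}Y_1\ge0.18\beta,\quad\operatorname{Re}Y_2\ge-0.14\beta,\quad0<\operatorname{Im}Y_1\le0.26\beta.$$
So (3.13) holds for $Y$. Next, $-2\delta\le Z_0<0$, and
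$$Z_0+\operatorname{Re}Z_1\ge\frac{\varrho\beta\tau}4-3\delta\ge\frac{\beta\tau}5,\qquad Z_0+\operatorname{Re}Z_2\ge\frac{\varrho\beta}8-3\delta\ge\frac\beta9.$$
As $\beta^2\tau/45>\tau^2$, (3.13) also holds for $Z$. This proves (3.12).

Let $C=\operatorname{conv}\{y_k\}$ and $U=\operatorname{conv}\{u_k\}$, and define
$$\gamma f(x)=\max_{u\in U}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2\beta}\Big\}.$$
Then $f$ is convex and $\gamma\nabla f(x)=\operatorname{Proj}_U(\beta x)$, so $\nabla f$ is $L$-Lipschitz. Because $\langle u_k,\xi_k\rangle$ does not depend on $k$, (3.12) gives
$$\langle\beta x_k-u_k,u_l-u_k\rangle=\beta\langle u_l,\xi_k-\xi_l\rangle\le0.$$
Hence $\gamma\nabla f(x_k)=u_k$. The second inequality in (3.12) says that $\operatorname{Proj}_C(x_k-u_k)=y_k$. Thus $\{x_k\}$ is an orbit of (1.2), and it is nonconstant since $d_k\ne0$. $\square$

**Remark 3.6** As $\rho\uparrow2$, averagedness permits only $\gamma L<2(2-\rho)$. By Theorems 3.3–3.5, the true threshold is asymptotic to $4(2-\rho)^{1/2}$ for $K=C$, and lies between $(2-\rho)^{1/3}$ and $15(2-\rho)^{1/3}$ for $K=H$. For $\rho$ near $2$, the second projection therefore reduces the range of safe step sizes.

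## 4 Application

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem [15] asks for
$$x\in C\quad\text{with}\quad Bx\in Q.\tag{4.1}$$
We consider the following over-relaxed hybrid form of Byrne's CQ algorithm [16], with $x_0\in C$:
$$\begin{aligned}z_n&=(1-\rho_n)x_n+\rho_n\operatorname{Proj}_C\big(x_n-\gamma B^*(I-\operatorname{Proj}_Q)Bx_n-\gamma\lambda_nx_n\big),\\x_{n+1}&=\operatorname{Proj}_C(z_n-s_nFz_n).\end{aligned}\tag{4.2}$$

**Theorem 4.1** *Suppose that the solution set $S$ of (4.1) is nonempty and that $F:H_1\to H_1$ is Lipschitz and strongly monotone. Let $\rho_n\to\rho\in(1,2)$ and $0<\gamma\|B\|^2<\Lambda(\rho)$. Let $s_n>0$, $s_n\to0$, $\sum s_n=\infty$ and $0\le\lambda_n=o(s_n)$. Then (4.2) converges strongly to the point of $S$ that solves (1.4). For $F=I$, this is the minimum-norm solution of (4.1).*

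*Proof* The function $f(x)=\frac12\|(I-\operatorname{Proj}_Q)Bx\|^2$ is convex, and its gradient $B^*(I-\operatorname{Proj}_Q)B$ is $\|B\|^2$-Lipschitz. Since (4.1) is solvable, the minimizers of $f$ over $C$ are exactly its solutions. Apply Theorem 3.3(b) with $K=C$. $\square$
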